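\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{On Optimal Code Sizes for Joint Error Correction and Detection in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For block codes and linear network codes, the ability to correct $c$ errors while detecting $c'$ more depends only on $2c+c'$. Individual nonlinear network codes are known to break this rule. We ask what remains of it when the code is chosen optimally for each requirement, and show that, apart from very small codes, only monotonicity remains. Fix an alphabet size $q$ and a bound on the number of errors. Then every nonincreasing function of the correction and detection requirement, with integer values at least $q+2$, is exactly the optimal code size of some single-source multicast network whose edges have unit capacity and are all subject to errors. For example, there are networks on which arbitrarily many messages can be sent while correcting $\tau$ errors, but only $q+2$ while detecting $\tau+1$ errors. We also show that for networks with one sink and unequal edge capacities, the capacity for joint error correction and detection can be arbitrarily close to any nonnegative nonincreasing function of $(c,c+c')$ on a bounded range.
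\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} theory of network error correction goes back to Yeung and Cai \cite{YC1,YC2}, who extended the classical coding bounds to networks and showed that linear codes attain the Singleton bound over large alphabets. Yang, Yeung and Zhang \cite{YYZ} then observed that correction and detection come apart for nonlinear codes. They exhibited a code that corrects one error and yet fails to detect two.

Chen and Yeung \cite{CY} recently studied this effect systematically. Besides the distances $d_0^{\min}$ for correction and $d_1^{\min}$ for detection, they considered a sequence of refined distances $d_2^{\min}[c]$ that determines all the joint correction and detection capabilities of a code. They proved that $d_1^{\min}\ge\lfloor d_0^{\min}/2\rfloor+1$, and that a single distance suffices whenever errors propagate linearly.

These results concern a given code. They leave open the possibility that a gap between correction and detection is merely a defect of that code, which a better choice of the operations at the nodes would remove. We therefore ask the following question: {\em if the code is optimized separately for each correction and detection requirement, how are the optimal code sizes of a network related?} For instance, does a network that can correct $\tau$ errors with $M$ messages always have a code that detects $2\tau$ errors with $M$ messages?

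Optimal nonlinear codes have been studied in another line of work, where the goal is error correction. Kim {\em et al.} \cite{KHEA} showed that with unequal edge capacities, linear codes are insufficient and edges directed backwards across a cut can raise the capacity. Backward edges of small capacity were treated in \cite{YHH}. Beemer, K\i l\i\c{c} and Ravagnani \cite{BKR} and Hojny {\em et al.} \cite{HKKR} determined optimal code sizes for several families of networks in which some edges are protected from errors. To our knowledge, the question above has not been considered in either line of work.

We give two answers, both for an arbitrary but fixed bound on the number of errors.
\begin{enumerate}
\item In the standard multicast model, every edge carries one symbol from an alphabet of size $q$ and may be in error. We regard the optimal code size as a function of the required refined distances, and prove that {\em every} nonincreasing function with integer values at least $q+2$ is realized exactly by some network (Theorem~\ref{thm:main}). For $q=2$ the bound $q+2$ cannot be lowered. The network depends on $q$ and on the function, and it has many sinks.
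\item In the model of \cite{KHEA}, there is one sink, the edge capacities are unequal, and the block length tends to infinity. We prove that the capacity for correcting $c$ errors and detecting $c'$ more can approximate any nonnegative nonincreasing function of $(c,c+c')$ (Theorem~\ref{thm:cap}). Hence the gap between correction and detection requires neither a small alphabet nor many sinks, once unequal capacities are allowed.
\end{enumerate}
A realization theorem of this kind for a different parameter, the number of nodes allowed to perform coding, was proved by Cannons and Zeger \cite{CZ}. Other ideas that we borrow are credited where they are used.

Section~\ref{sec:model} sets up the model. In Section~\ref{sec:tests} we construct Boolean circuits on four messages that fail exactly when a prescribed requirement is imposed. Section~\ref{sec:main} turns these circuits into networks and proves the first result. Section~\ref{sec:cap} proves the second result and does not depend on Sections~\ref{sec:tests} and~\ref{sec:main}. Section~\ref{sec:toy} gives a small example, and Section~\ref{sec:concl} lists some open problems. Two auxiliary lemmas are proved in the appendices.

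\section{Network Codes and Their Profiles}\label{sec:model}

A {\em network} $\cN$ is a finite directed acyclic multigraph with a source $s$ and a nonempty set of sinks, each reachable from $s$. The source has no incoming edges and the sinks have no outgoing edges. Let $Q=\{0,1,\dots,q-1\}$ with $q\ge2$, and write $[L]=\{1,\dots,L\}$.

A {\em code} consists of a finite message set $X$ and, for every edge, a local function with values in $Q$. The argument of this function is the message if the edge leaves $s$, and otherwise the word received at the tail of the edge. The {\em size} of the code is $|X|$. An error on an edge replaces the symbol sent by a different symbol. Unless stated otherwise, errors may occur on all edges. A {\em run} is a message together with a choice of errors. The decoding ball $\Phi_t(x,a)$ is the set of words that the sink $t$ receives in runs with message $x$ and at most $a$ errors.

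Let $\Delta=\{(a,b)\in\mathbb Z^2:0\le a\le b\}$, ordered coordinatewise. Throughout the paper we fix an integer $B\ge0$ and put $\Delta_B=\{(a,b)\in\Delta:b\le B\}$.

\begin{definition}[Separation]
A code {\em separates at} $(a,b)\in\Delta$ if $\Phi_t(x,a)\cap\Phi_t(x',b)=\emptyset$ for every sink $t$ and all distinct messages $x,x'$.
\end{definition}

Equivalently, every sink has a decoder that returns the message if at most $a$ errors occur, and returns either the message or an alarm if at most $b$ errors occur. This is the criterion of \cite{YYZ,CY} for $(c,c')$ joint error correction and detection, with $c=a$ and $c'=b-a$. If the minimum distances of \cite{CY} are also minimized over the sinks, then
\begin{align*}
d_0^{\min}\ge 2a+1&\iff\text{the code separates at }(a,a),\\
d_1^{\min}\ge b+1&\iff\text{the code separates at }(0,b),\\
d_2^{\min}[a]\ge b-a+1&\iff\text{the code separates at }(a,b).
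\end{align*}
In the first two cases we say that the code {\em corrects $a$ errors} and {\em detects $b$ errors}, respectively. Separation at a point implies separation at all smaller points. A system of lower bounds on the refined distances is therefore described by the following object.

\begin{definition}[Profile]
A {\em profile} is a nonempty set $P\subseteq\Delta_B$ that contains, with each of its points, all smaller points of $\Delta$. A code {\em meets} $P$ if it separates at every point of $P$. The largest size of a code on $\cN$ that meets $P$ is denoted by $A_q(\cN,P)$.
\end{definition}

The maximum is taken over all local functions, linear or not. Every profile contains $(0,0)$, so the messages of a code that meets a profile correspond to distinct codewords at the source.

Two runs with different messages form a {\em confusion} if some sink receives the same word in both. If the runs have $w$ and $w'$ errors, the {\em type} of the confusion is $(\min\{w,w'\},\max\{w,w'\})$. A code meets $P$ if and only if it has no confusion with type in $P$.

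\section{Boolean Tests on Four Messages}\label{sec:tests}

We first work in a simpler model, in which there are four messages, the source encoding is prescribed, and each receiver has to distinguish only one pair of messages.

\begin{definition}[Test]
A {\em test} consists of a finite list of one-bit {\em signals} and a finite set of {\em checks}. Let $x\in\{1,2,3,4\}$ denote the message. Each signal is of one of the following kinds:
\begin{enumerate}
\item a {\em clean input} $\beta(x)$, where $\beta:\{1,2,3,4\}\to\{0,1\}$ is a prescribed nonconstant function;
\item a {\em noisy input} $\beta(x)\oplus z$, where $\beta$ is as above and $z$ is an error bit belonging to this signal alone;
\item a {\em gate}, which is an unspecified Boolean function of a prescribed set of earlier signals, called its arguments.
\end{enumerate}
A check is a pair $(I,S)$, where $I$ is a set of two messages and $S$ is a set of signals.
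\end{definition}

An {\em assignment} chooses a function for every gate. A {\em run} of a test is a message together with values of the error bits, and its errors are the error bits equal to $1$. Given an assignment, a {\em clash} at the check $(\{i,j\},S)$ is a pair of runs, with messages $i$ and $j$, that agree on every signal in $S$. Its type is defined as for a confusion.

We write $\mathbf 1_Y$ for the indicator function of a set $Y$. A gate {\em knows the message} if the clean inputs $\mathbf 1_{\{1,2\}}$ and $\mathbf 1_{\{1,3\}}$ are among its arguments.

\subsection{A Test for One Point}

\begin{lemma}\label{lem:point}
For every $p\in\Delta$ there is a test $\cT_p$ such that
\begin{enumerate}[i)]
\item every assignment has a clash of type at most $p$;
\item in some assignment, every clash has type at least $p$.
\end{enumerate}
Moreover, every clash of $\cT_{(0,0)}$ involves the message $1$.
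\end{lemma}

\begin{IEEEproof}
Let $\cT_{(0,0)}$ have no signals and the single check $(\{1,2\},\emptyset)$. It has all the stated properties.

Now let $p=(a,b)$ with $b\ge1$. Call $\{1,2\}$ and $\{3,4\}$ the two {\em sides}. Take $2b-1$ noisy inputs with $\beta=\mathbf 1_{\{1,2\}}$, and a gate $h$ with exactly these arguments. For each of the two triples $(i,j,k)=(1,3,4)$ and $(i,j,k)=(3,1,2)$, add the following:
\begin{itemize}
\item $a$ noisy inputs with $\beta=\mathbf 1_{\{j\}}$ and $a$ noisy inputs with $\beta=\mathbf 1_{\{k\}}$, which together form a word $y$ of length $2a$;
\item a gate $r$ that knows the message and also has $h$ and the bits of $y$ as arguments;
\item one check for each of the three pairs in $\{i,j,k\}$, whose signals are $h$, $r$ and the bits of $y$.
\end{itemize}
The error-free values of $y$ for the messages $i,j,k$ are $0^{2a}$, $1^a0^a$ and $0^a1^a$, respectively.

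To prove i), fix an assignment. We claim that the messages of one side can produce, with at most $b$ errors, the error-free value of $h$ for the other side. If $h(0^{2b-1})=h(1^{2b-1})$, no error is needed. Otherwise $h(1^b0^{b-1})$ equals one of these two values, and the claim follows because both sides can reach $1^b0^{b-1}$ with at most $b$ errors.

Take the triple $(i,j,k)$ in which $i$ lies on the side given by the claim. Consider three runs: the message $i$ with the errors just described, the message $j$ with the $a$ errors that make $y$ zero, and the message $k$ with the $a$ errors that make $y$ zero. These runs agree on $h$ and $y$. Since $r$ is a single bit, two of them also agree on $r$. They form a clash of type at most $(a,b)$.

To prove ii), let $h$ be the majority function. For each triple, define an estimate $\hat x$ from $(h,y)$ as follows. If $h$ indicates the side of $i$, put $\hat x=i$. Otherwise let $\hat x$ be the one of $j,k$ whose error-free word is closer to $y$, with ties resolved in favor of $j$. Let $r=1$ if the message equals $\hat x$, and $r=0$ otherwise.

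The two runs of a clash have the same $\hat x$ and the same $r$, but different messages. Hence $r=0$, and their messages are the two members of the triple other than $\hat x$. If $\hat x=i$, then $h$ indicates the wrong side in both runs, so both have at least $b$ errors. If $\hat x\ne i$, the run with message $i$ has at least $b$ errors for the same reason. The other run has at least $a$ errors, because the error-free words of $j$ and $k$ are at distance $2a$ and this run uses the one that is no closer to $y$. In both cases the type is at least $(a,b)$.
\end{IEEEproof}

\subsection{A Test for a Profile}

The next lemma combines two tests so that it is enough to pass either one of them.

\begin{lemma}\label{lem:or}
For any tests $\cT_1$ and $\cT_2$ there is a test $\cT$, containing disjoint copies of their signals, with the following properties.
\begin{enumerate}[i)]
\item Let $P$ be a profile. If every assignment of $\cT_1$ and every assignment of $\cT_2$ has a clash with type in $P$, then so does every assignment of $\cT$.
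\item For $k=1,2$, every assignment of $\cT_k$ extends to an assignment of $\cT$ in which every clash restricts to a clash of $\cT_k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Keep the signals of both tests. The checks of $\cT$ are obtained by doing the following for every check $(I_1,S_1)$ of $\cT_1$ and every check $(I_2,S_2)$ of $\cT_2$. Among the six pairs of messages, choose a pair $I$ different from $I_1$, $I_2$ and their complements. Then, for $k=1,2$, the pairs $I$, $I_k$ and their symmetric difference $I\triangle I_k$ are the edges of a triangle. Add two gates $\gamma_1,\gamma_2$ that know the message and have no other arguments, and add the five checks
\[
(I_1,S_1\cup\{\gamma_1\}),\quad (I_2,S_2\cup\{\gamma_2\}),\quad
(I\triangle I_1,\{\gamma_1\}),\quad (I\triangle I_2,\{\gamma_2\}),\quad (I,\{\gamma_1,\gamma_2\}).
\]

For i), fix an assignment of $\cT$. For $k=1,2$, its restriction to $\cT_k$ has a clash with type in $P$ at some check $(I_k,S_k)$. Consider the five checks made from these two. If one of the last three has a clash, then it has one of type $(0,0)\in P$, since $\gamma_1$ and $\gamma_2$ do not depend on the errors. Otherwise, for some $k$, the gate $\gamma_k$ is nonconstant on both $I$ and $I\triangle I_k$. Being Boolean, it is then constant on the third edge $I_k$ of the triangle. The clash of $\cT_k$, with all other error bits set to zero, is therefore a clash at $(I_k,S_k\cup\{\gamma_k\})$.

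For ii), let $k=1$ by symmetry. In each group of five checks, let $\gamma_1$ be the indicator of the common element of $I$ and $I\triangle I_1$, and let $\gamma_2$ be the indicator of the common element of $I_2$ and $I\triangle I_2$. Assign the gates of $\cT_2$ arbitrarily. Then only the first check of each group can have a clash, and such a clash restricts to a clash at $(I_1,S_1)$.
\end{IEEEproof}

\begin{corollary}\label{cor:test}
For every profile $P$ there is a test $\cT_P$ with the following properties.
\begin{enumerate}[label=T\arabic*)]
\item Every assignment has a clash with type in $P$.
\item For every profile $P'$ with $P\not\subseteq P'$, some assignment has no clash with type in $P'$.
\item In some assignment, every clash involves the message $1$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Combine the tests $\cT_p$, $p\in P$, by repeated use of Lemma~\ref{lem:or}. Property T1) follows from part i) of the two lemmas. For T2), choose $p\in P\setminus P'$ and extend the assignment in part ii) of Lemma~\ref{lem:point}. Restricting a run does not increase its number of errors, so every clash has type at least $p$, and no such type lies in $P'$. For T3), extend the empty assignment of $\cT_{(0,0)}$.
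\end{IEEEproof}

\section{Optimal Code Sizes over a Fixed Alphabet}\label{sec:main}

We call a function $f$ on profiles {\em nonincreasing} if $P\subseteq P'$ implies $f(P)\ge f(P')$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $q\ge2$ and $B\ge0$, and let $f$ assign an integer $f(P)\ge q+2$ to every profile $P\subseteq\Delta_B$. There is a network $\cN$ such that
\[
A_q(\cN,P)=f(P)\qquad\text{for every profile }P\subseteq\Delta_B
\]
if and only if $f$ is nonincreasing.
\end{theorem}

\subsection{Two Auxiliary Lemmas}

In a test, only some signals are noisy and the source encoding is prescribed. The two lemmas below allow us to reproduce these features in a network.

A {\em network with protected edges} is a network in which errors are forbidden on a designated set of edges, as in \cite{BKR}. The other edges are called {\em vulnerable}, and $A_q$ is defined as before. The first lemma is proved in Appendix~\ref{app:protect}.

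\begin{lemma}\label{lem:protect}
Fix $q$ and $B$. For every network $\cN$ with protected edges there is a network $\cN'$ without protected edges such that $A_q(\cN',P)=A_q(\cN,P)$ for every profile $P\subseteq\Delta_B$.
\end{lemma}

A family of functions on a set is {\em separating} if any two distinct points receive different values under some member of the family. The second lemma is proved in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Let $L\ge2$ and $|X|\ge q+3$. Suppose that a function $G_g:X\to Q$ is given for every $g:[L]\to Q$, and that $\{G_g:g\in \mathcal S\}$ is separating on $X$ whenever $\mathcal S$ is separating on $[L]$. Then there is an injection $\phi:X\to[L]$ such that, whenever $g\circ\phi$ maps $X$ onto $Q$, we have $G_g=\rho_g\circ g\circ\phi$ for a permutation $\rho_g$ of $Q$.
\end{lemma}

\subsection{Construction of the Network}

Let $f$ be a nonincreasing function as in Theorem~\ref{thm:main}, and let $L$ be its largest value. We construct a network $\cN_f$ in which every edge is protected unless it is declared vulnerable.

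For every function $g:[L]\to Q$ there is a node $v_g$ with a single incoming edge, which comes from $s$. For every separating family $\mathcal S$ of such functions there is a {\em calibration sink}, with one edge from each $v_g$, $g\in\mathcal S$.

Next, we add one {\em module} for every profile $P$ and every tuple
\[
(m_1,\dots,m_5,u_2,\dots,u_{q-1})
\]
of $q+3$ distinct elements of $[L]$ with $m_1>f(P)$. When $q=2$, there are no elements $u_k$. Let $W$ be the set of entries of the tuple. For nonconstant $\beta:\{1,2,3,4\}\to\{0,1\}$, define functions $g_\beta$ and $g_*$ on $[L]$ by
\[
g_\beta(x)=\begin{cases}\beta(i)&\text{if }x=m_i,\ i\le4,\\ k&\text{if }x=u_k,\\ 0&\text{otherwise,}\end{cases}
\qquad
g_*(x)=\begin{cases}0&\text{if }x=m_i,\ i\le4,\\ k&\text{if }x=u_k,\\ 1&\text{otherwise.}\end{cases}
\]
Both functions map $W$ onto $Q$. For $g_*$ this holds because $g_*(m_5)=1$.

For every signal $\sigma$ of $\cT_P$, the module has a node $n_\sigma$ with a single incoming edge.
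\begin{enumerate}[i)]
\item If $\sigma$ is an input with function $\beta$, the edge comes from $v_{g_\beta}$. It is vulnerable exactly when $\sigma$ is noisy.
\item If $\sigma$ is a gate, the edge comes from a further node $n'_\sigma$. That node has one edge from $v_{g_*}$ and one from $n_\theta$ for each argument $\theta$ of $\sigma$.
\end{enumerate}
For distinct $m,m'\in W$ and a set $S$ of signals, let $t(m,m';S)$ denote a sink with one edge from each $n_\sigma$, $\sigma\in S$, and one edge from each $v_g$ such that
\begin{equation}\label{eq:side}
g(m)=g(m')\qquad\text{and}\qquad g(W)=Q .
\end{equation}
The module has two kinds of sinks.
\begin{enumerate}[i)]
\setcounter{enumi}{2}
\item For every check $(\{i,j\},S)$ of $\cT_P$ there is a {\em check sink} $t(m_i,m_j;S)$.
\item For every gate $\sigma$, every $u_k$ and every $m\in W\setminus\{u_k\}$ there is a {\em guard sink} $t(u_k,m;\{\sigma\})$.
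\end{enumerate}
The guard sinks make the messages $u_k$ occupy $q-2$ of the output symbols of each gate, which leaves the gate one bit and no spare symbol for an alarm. The cost of an alarm symbol is also the reason for the loss in the Diamond Network of \cite{BKR}.

\begin{lemma}\label{lem:ach}
For every profile $P'$ we have $A_q(\cN_f,P')\ge f(P')$.
\end{lemma}

\begin{IEEEproof}
Take the message set $[f(P')]$. For a module with profile $P$, choose an assignment of $\cT_P$ as follows. If $P\not\subseteq P'$, use the assignment in T2). If $P\subseteq P'$, use the assignment in T3). In the latter case $m_1>f(P)\ge f(P')$, so $m_1$ is not a message.

On message $x$, the source sends $g(x)$ to $v_g$, and $v_g$ forwards it. For an input $\sigma$, the node $n_\sigma$ sends $1$ if it receives $1$, and sends $0$ otherwise. For a gate $\sigma$, the node $n'_\sigma$ sends $g_*(x)$ if $g_*(x)\ge2$. Otherwise it applies the assigned Boolean function to its arguments, which are then all bits. The node $n_\sigma$ forwards the result.

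The calibration sinks have no confusions. A sink $t(m,m';S)$ can confuse only the pair $\{m,m'\}$. Indeed, let $\{x,x'\}$ be another pair in $[L]$. Merge $m$ and $m'$ into one point, and give $x$ and $x'$ different values. At least $q$ points of $W$ are still without a value, so we can complete this to a function $g$ satisfying \eqref{eq:side}, and the sink receives $g$ of the message without error.

A guard sink has no confusion, because a gate outputs the symbol $k\ge2$ if and only if the message is $u_k$, whatever the errors are. Finally, in a run with message $m_i$, $i\le4$, the nodes $n_\sigma$ send the signal values of a run of $\cT_P$ that has message $i$ and at most as many errors. A confusion with type in $P'$ at a check sink thus gives a clash with type in $P'$. This is impossible under T2). Under T3) the confusion would involve $m_1$, which is not a message. Hence the code meets $P'$.
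\end{IEEEproof}

\begin{lemma}\label{lem:conv}
For every profile $P$ we have $A_q(\cN_f,P)\le f(P)$.
\end{lemma}

\begin{IEEEproof}
Suppose that a code with message set $X$ meets $P$ and that $|X|>f(P)$. Then $|X|\ge q+3$. Let $G_g(x)$ be the symbol sent to $v_g$ on message $x$. The calibration sinks have no confusion of type $(0,0)$, so Lemma~\ref{lem:rigid} applies. Use the injection $\phi$ to regard $X$ as a subset of $[L]$.

Since $|X|>f(P)$, some $m_1\in X$ exceeds $f(P)$. Complete $m_1$ to a tuple of $q+3$ distinct elements of $X$, and consider the module of this tuple and the profile $P$. As $W\subseteq X$, we have
\begin{equation}\label{eq:rigid}
G_g=\rho_g\circ g\ \text{ on }X\qquad\text{whenever } g(W)=Q .
\end{equation}
By \eqref{eq:side} and \eqref{eq:rigid}, two runs with messages $m$ and $m'$ form a confusion at $t(m,m';S)$ as soon as each $n_\sigma$, $\sigma\in S$, receives the same symbol in both.

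Let $b^*$ be the largest integer with $(0,b^*)\in P$. For every signal $\sigma$ we define a map $\lambda_\sigma:\{0,1\}\to Q$. If $\sigma$ is an input with function $\beta$, let $\lambda_\sigma(\xi)$ be the symbol that $v_{g_\beta}$ sends to $n_\sigma$ when it receives $\rho_{g_\beta}(\xi)$.

If $\sigma$ is a gate, consider the symbols received by $n_\sigma$ in the error-free runs with messages $u_2,\dots,u_{q-1}$. The guard sinks have no confusion of type $(0,w)$ with $w\le b^*$. Hence these $q-2$ symbols are distinct, and $n_\sigma$ receives none of them in any run with a message in $\{m_1,\dots,m_4\}$ and at most $b^*$ errors. Let $\lambda_\sigma$ be a bijection onto the two remaining symbols.

We now define an assignment of $\cT_P$. Given bits $\xi_\theta$ for the arguments $\theta$ of a gate $\sigma$, compute the symbol that $n_\sigma$ would receive if each $n_\theta$ received $\lambda_\theta(\xi_\theta)$ and $v_{g_*}$ received $\rho_{g_*}(0)$. The value of the gate is the preimage of this symbol under $\lambda_\sigma$, or $0$ if there is no preimage.

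Consider a run of $\cT_P$ with message $i$ and $w\le b^*$ errors, in which each signal $\sigma$ has the value $\xi_\sigma$. In the network, send $m_i$ and make the edge into $n_\sigma$ deliver $\lambda_\sigma(\xi_\sigma)$ for every noisy input $\sigma$ of the module. By \eqref{eq:rigid}, this takes at most $w$ errors. We claim that every $n_\sigma$ receives $\lambda_\sigma(\xi_\sigma)$. This is clear for the inputs. For the gates it follows by induction along the list of signals, since the symbol received by $n_\sigma$ lies in the image of $\lambda_\sigma$ when there are at most $b^*$ errors.

By T1), our assignment has a clash of some type $(a,b)\in P$, and $b\le b^*$ because $(0,b)\in P$. The two corresponding runs of the network form a confusion at a check sink. Its type is at most $(a,b)$ and so lies in $P$, which is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
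A code that meets a profile meets every smaller profile, so $f$ must be nonincreasing. Conversely, if $f$ is nonincreasing, Lemmas~\ref{lem:ach} and~\ref{lem:conv} give $A_q(\cN_f,P)=f(P)$ for all $P$. Lemma~\ref{lem:protect} then removes the protected edges.
\end{IEEEproof}

\subsection{Relations Between Correction and Detection}

\begin{corollary}\label{cor:table}
Let $F$ be a nonincreasing function on $\Delta_B$ with integer values at least $q+2$. There is a network on which, for all $c,c'\ge0$ with $c+c'\le B$, the largest $q$-ary code for $(c,c')$ joint error correction and detection has size exactly $F(c,c+c')$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to $f(P)=\min_{p\in P}F(p)$, and take for $P$ the set of points at most $(c,c+c')$.
\end{IEEEproof}

\begin{corollary}\label{cor:three}
Let $q\ge2$, $L>q+2$ and $1\le\tau<B$. Each of the following statements about $q$-ary codes holds for some network.
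\begin{enumerate}
\item A code of size $L$ corrects $\tau$ errors, but every code that detects $\tau+1$ errors has size at most $q+2$.
\item A code of size $L$ detects $B$ errors, but every code that corrects one error has size at most $q+2$.
\item One code of size $L$ corrects $\tau$ errors and another detects $B$ errors, but every code with both $d_0^{\min}\ge3$ and $d_1^{\min}\ge\tau+2$ has size at most $q+2$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In the three cases, put $f(P)=q+2$ if $P$ contains, respectively, the point $(0,\tau+1)$, the point $(1,1)$, or both points. Put $f(P)=L$ otherwise.
\end{IEEEproof}

\begin{remark}
On the first network, every code of size greater than $q+2$ that corrects $\tau$ errors attains the bound $d_1^{\min}\ge\lfloor d_0^{\min}/2\rfloor+1$ of \cite{CY} with equality. Since $d_0^{\min}=d_1^{\min}$ for linear network codes \cite{YYZ,CY}, a linear code of such a size corrects at most $\lfloor\tau/2\rfloor$ errors there. The second network has a code with $d_0^{\min}\le2$ and $d_1^{\min}\ge B+1$. Thus the inequality $d_0^{\min}\ge d_1^{\min}$, mentioned in \cite[Section~IV-B]{CY}, does not hold in general, and no lower bound on $d_0^{\min}$ can tend to infinity with $d_1^{\min}$.
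\end{remark}

Some lower bound on the values of $f$ is needed in Theorem~\ref{thm:main}. The next proposition shows that ours is the best possible for $q=2$, and within $2$ of the best possible for every $q$.

\begin{proposition}
Let $P_0=\{(0,0)\}$. Every network satisfies $A_q(\cN,P_0)\ge q$ and $A_2(\cN,P_0)\ne3$.
\end{proposition}

\begin{IEEEproof}
One symbol can be routed to all the sinks along a tree, which proves the first claim. Now take a binary code of size three that meets $P_0$, and identify its messages with three points of $\mathbb F_2^2$. Any set of at most three binary vectors is affinely independent. We may therefore replace each local function by an affine function that agrees with it in the three error-free runs. Each sink then receives an affine function of $x\in\mathbb F_2^2$ that is injective on three points. The differences of these points are all the nonzero vectors of $\mathbb F_2^2$, so the function is injective on all four points.
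\end{IEEEproof}

\section{Capacity for Joint Error Correction and Detection}\label{sec:cap}

In this section the network has one sink and no protected edges, and each edge $e$ has a real capacity $r_e>0$. At block length $n$ the edge carries $\lfloor nr_e\rfloor$ bits. As in \cite{KHEA}, one error may replace the entire content of one edge. Let $A^{(n)}(P)$ be the largest size of a code of block length $n$ that meets $P$. Using two codes side by side on independent messages gives $A^{(n+n')}(P)\ge A^{(n)}(P)A^{(n')}(P)$. Hence the {\em capacity}
\[
C(P)=\lim_{n\to\infty}\frac1n\log_2A^{(n)}(P)
\]
exists. We write $C(a,b)$ when $P$ is the set of points at most $(a,b)$. The capacity studied in \cite{KHEA,YHH} is $C(a,a)$.

\begin{theorem}\label{thm:cap}
Let $F:\Delta_B\to[0,\infty)$ be nonincreasing and let $\varepsilon>0$. There is an acyclic network with one source, one sink and unequal edge capacities such that
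\[
F(a,b)\le C(a,b)\le F(a,b)+\varepsilon\qquad\text{for all }(a,b)\in\Delta_B .
\]
\end{theorem}

The code in the proof uses two known devices. One is the comparison of a received word with the message at an intermediate node, as in \cite{KHEA}. The other is the identification of a word in a short list by asking for a few of its bits, which comes from interactive communication \cite{Orl}; see also \cite{Gur}.

\begin{IEEEproof}
Put $\delta=\varepsilon/6$ and $R=F(0,0)+1$. For $r>0$, an {\em $r$-pipe} is a bundle of $k+2B$ parallel edges of capacity $r/k$, where $k$ is fixed and so large that the total capacity is at most $r+\delta$. For large $n$, a Reed--Solomon code of length $k+2B$ and dimension $k$ carries at least $nr-k$ bits through the pipe in spite of $B$ errors.

For every $p=(a,b)\in\Delta_B$ we build a {\em stage} with nodes $s_p,u,u',v,t_p$ and the following edges:
\begin{enumerate}[i)]
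\item $a$ edges of capacity $R$ from $s_p$ to $u$, and $b-a$ edges of capacity $R$ from $s_p$ to $u'$;
\item four $(B+1)R$-pipes, from $s_p$ to $v$, from $u$ to $v$, from $u$ to $t_p$, and from $u'$ to $t_p$;
\item two $\delta$-pipes, from $u'$ to $v$ and from $v$ to $t_p$, and an $(F(p)+\delta)$-pipe from $s_p$ to $t_p$.
\end{enumerate}
If $u$ or $u'$ has no incoming edge, it is omitted together with its pipes. The pipes in iii) have total capacity at most $F(p)+\varepsilon$. Connect the stages in series, in any order, by identifying the last node of each with the first node of the next.

First we prove the upper bound at $p=(a,b)$. Take a code with more than $2^{n(F(p)+\varepsilon)}$ messages, and consider the stage of $p$. Let $Z_x$ be the run with message $x$ in which the $a$ edges into $u$ are overwritten by zeros and no other error occurs. There are distinct messages $x,x'$ such that $Z_x$ and $Z_{x'}$ agree on all the pipes in iii).

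Modify $Z_x$ by also overwriting the $b-a$ edges into $u'$ with their contents in $Z_{x'}$. In the modified run, $u$ and $u'$ send what they send in $Z_{x'}$. On their pipes to $v$, this is also what they send in $Z_x$. Thus $v$ receives the same word as in $Z_x$, and the pipes from $v$ and $s_p$ to $t_p$ carry their contents in $Z_x$. These are equal to their contents in $Z_{x'}$. Hence $t_p$, and with it the sink, receives the same word as in $Z_{x'}$. The run $Z_{x'}$ has at most $a$ errors and the modified run has at most $b$, so the code does not separate at $p$.

Next we prove the lower bound at a point $(a',b')\in\Delta_B$. Take $2^{\lfloor nF(a',b')\rfloor}$ messages and an alarm $\bot$, and represent all of them by distinct binary strings of length $\lfloor nF(a',b')\rfloor+1$. Let $n$ be large, so that all the pipes are reliable. It suffices to code each stage $p=(a,b)$ so that, given a string $x$ at $s_p$, the node $t_p$ obtains $x$ under at most $a'$ errors, and obtains $x$ or $\bot$ under at most $b'$ errors. Indeed, this property is preserved under series connection, and it implies separation at $(a',b')$. At least one of the following cases applies.
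\begin{enumerate}
\item Suppose that $p\le(a',b')$. Then $F(p)\ge F(a',b')$, and $x$ fits through the pipe from $s_p$ to $t_p$.
\item Suppose that $a'<a$. Send $x$ to $v$ and on every edge into $u$. The node $u$ forwards its $a$ strings to $v$ and to $t_p$. The node $v$ tells $t_p$ the index of a string that equals $x$, or reports that there is none. Accordingly, $t_p$ outputs that string or $\bot$. The second outcome requires at least $a$ errors.
\item Suppose that $b'<b$. Make the transmissions of case 2), and also send $x$ on every edge into $u'$. The node $u'$ forwards its strings to $t_p$. For every two unequal strings among them, it sends to $v$ the first position in which they differ. This takes $O(\log n)$ bits. The node $v$ sends the bits of $x$ in these positions to $t_p$, which can compute the positions itself. Since fewer than $b$ errors occur, one of the $b$ strings received by $u$ and $u'$ equals $x$. If $u$ has such a string, the index sent by $v$ identifies it. Otherwise $x$ is the only value among the strings of $u'$ that has the reported bits.
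\end{enumerate}
Therefore $C(a',b')\ge F(a',b')$.
\end{IEEEproof}

In particular, for every $\tau\ge1$, the capacity for correcting $\tau$ errors can be at least $1$ while the capacity for detecting $\tau+1$ errors is at most $\varepsilon$.

\begin{remark}\label{rem:half}
Theorem~\ref{thm:cap} does not extend from points to profiles. Given two codes of block length $n$ that meet $P$ and $P'$, send the same message with both. A confusion of the combined code is a confusion of each of the two codes, of no larger type. Hence
\[
C(P\cup P')\ge\tfrac12\min\{C(P),C(P')\}.
\]
By part 3) of Corollary~\ref{cor:three}, no such inequality holds for the rates $\log_qA_q(\cN,P)$ over a fixed alphabet.
\end{remark}

\section{A Toy Example}\label{sec:toy}

The networks of Theorem~\ref{thm:main} are very large, but ten nodes are enough to force a gap between correction and detection. Let $q=2$. The source has three edges to a node $v$, which has one edge to each of four relays. For every set of three relays there is a sink with one edge from each of them. All the edges are subject to errors.

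Use the codewords $000$ and $111$. Let $v$ send the majority of its three bits to all the relays, let the relays forward it, and let every sink take a majority. This code corrects one error.

We show that no binary code with two messages detects two errors on this network. Suppose that one does, and let $x,x'\in\{0,1\}^3$ be its codewords. Let $h(y)\in\{0,1\}^4$ be the word that $v$ sends to the relays when it receives $y$. The words $h(x)$ and $h(x')$ differ in all four positions, since otherwise two errors could make them agree on the three relays of some sink. Choose $y$ within distance $1$ of $x$ and within distance $2$ of $x'$. There are two cases.
\begin{itemize}
\item The word $h(y)$ agrees with $h(x)$ in at least three positions. Send $x'$ and change it to $y$. Some sink then receives the error-free word of $x$.
\item The word $h(y)$ agrees with $h(x')$ in at least two positions. Send $x$, change it to $y$, and use at most one more error to obtain agreement with $h(x')$ in a third position. Some sink then receives the error-free word of $x'$.
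\end{itemize}
Both cases use at most two errors, which is a contradiction. Thus every binary code with at least two messages that corrects one error on this network has $d_0^{\min}=3$ and $d_1^{\min}=2$. These are the distances of the example in \cite{YYZ}, and here no other choice of binary local functions can avoid them.

\section{Conclusion}\label{sec:concl}

The gap between correction and detection found in \cite{YYZ} and analyzed in \cite{CY} persists when the code is optimized. For a fixed alphabet, a bounded number of errors and code sizes at least $q+2$, monotonicity is the only relation among the optimal code sizes that holds in all multicast networks. For one sink and unequal edge capacities, the same is true of the capacities $C(a,b)$, up to an arbitrarily small additive error.

We leave three problems open.
\begin{enumerate}
\item Which functions $A_q(\cN,\cdot)$ occur when values below $q+2$ are allowed?
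\item How many sinks are needed for the separations in Corollary~\ref{cor:three}?
\item Which functions of the profile can be approximated by $C(P)$? Remark~\ref{rem:half} gives one constraint beyond monotonicity.
\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:protect}}\label{app:protect}

We offer so many substitutes for each protected edge that $2B+1$ of them must carry the same function. A similar pigeonhole argument underlies the lower bounds on alphabet size for combination networks \cite{LL}.

Let $E$ be the edge set of $\cN$, and let $v_0=s,v_1,\dots,v_\ell$ be its nodes in topological order. Put
\[
K=2B+1,\qquad H=q^{K|E|}+1,\qquad J=Kq^H .
\]
Let $\Omega_i$ be the set of maps that assign a $K$-element subset of $[J]$ to each protected edge leaving $v_i$. If there is no such edge, $\Omega_i$ consists of the empty map. For $\omega\in\Omega_0\times\dots\times\Omega_\ell$, the network $\cN'$ has a copy $v_i^\omega$ of $v_i$, and two copies of $v_i$ are the same node exactly when their indices agree in $\omega_0,\dots,\omega_{i-1}$. In particular, there is only one copy of the source. All copies of sinks are sinks.

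For each protected edge $e$ leaving $v_i$, every copy of $v_i$ has its own $J$ relays, indexed by $[J]$, and one edge to each of them. For an edge $e$ from $v_i$ to $v_j$, the node $v_j^\omega$ has the following incoming edges. If $e$ is vulnerable, it has one edge from $v_i^\omega$. If $e$ is protected, it has one edge from each of the $K$ relays of $v_i^\omega$ for $e$ whose index lies in $\omega_i(e)$. This is well defined because $i<j$.

For each $\omega$, the nodes $v_i^\omega$ and the selected relays form a subnetwork $\cN^\omega$. It is a copy of $\cN$ in which every protected edge is replaced by $K$ parallel paths of length two. It contains all the incoming edges of its nodes, and every sink of $\cN'$ lies in some $\cN^\omega$.

First, take a code on $\cN$ that meets $P$. Let every copy of a node use the local functions of that node, and send the symbol intended for a protected edge to all the relays for that edge. The relays forward their symbols, and each receiving node takes the majority of its $K$ symbols. With at most $B$ errors, every majority equals the symbol sent. Thus a run with at most $B$ errors induces on $\cN^\omega$, after the majorities are taken, a run of $\cN$ with at most as many errors. A confusion in $\cN'$ with type in $P$ would therefore give one in $\cN$. Hence $A_q(\cN',P)\ge A_q(\cN,P)$.

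Now suppose that this inequality is strict. By deleting messages, we obtain a code on $\cN'$ that meets $P$ and has size $A_q(\cN,P)+1\le q^{|E|}+1\le H$. Every copy of a node has at most $K|E|$ incoming edges. So, at each copy, including the source, there are at most $q^H$ possible local functions. Choose $\omega_0,\omega_1,\dots$ in turn. Once $\omega_0,\dots,\omega_{i-1}$ are fixed, so is $v_i^\omega$. For each protected edge $e$ leaving $v_i$, some $K$ of the $J$ edges from $v_i^\omega$ to its relays for $e$ have the same local function. Let $\omega_i(e)$ be the set of their indices.

Define a code on $\cN$ in which $v_i$ imitates $v_i^\omega$. On a protected edge it sends the common symbol of the $K$ selected edges, from which the head of the edge computes the $K$ symbols that the relays would deliver. Every run of this code corresponds to a run of $\cN'$ with the same errors, placed on the copies in $\cN^\omega$ of the vulnerable edges. The word received by a sink $t^\omega$ in that run is a function of the word received by $t$. A confusion in $\cN$ therefore gives a confusion of the same type in $\cN'$. So the new code meets $P$ and has size $A_q(\cN,P)+1$, which is a contradiction.

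\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

For distinct $x,y\in X$, the family $\{g:G_g(x)=G_g(y)\}$ is not separating on $[L]$. Choose a two-element set $\pi(xy)=\pi(yx)\subseteq[L]$ on which all its members are constant. Then
\begin{equation}\label{eq:pi}
g\text{ is nonconstant on }\pi(xy)\quad\Longrightarrow\quad G_g(x)\ne G_g(y).
\end{equation}
We regard $\pi$ as a map from the edges of the complete graph on $X$ to the edges of the complete graph on $[L]$.

Let $Y\subseteq X$ have $q+1$ elements. The images of the edges within $Y$ form a graph that is not $q$-colorable, since a proper coloring $g:[L]\to Q$ would make $G_g$ injective on $Y$ by \eqref{eq:pi}. A graph that is not $q$-colorable has a subgraph of minimum degree at least $q$. Such a subgraph has at least $\binom{q+1}2$ edges, with equality only if it is a complete graph on $q+1$ vertices. Hence $\pi$ maps the edges within $Y$ bijectively onto the edges of a complete graph on $q+1$ vertices.

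We deduce that $\pi$ maps every triangle onto a triangle. For $q=2$ this has just been shown. For $q\ge3$, any two edges lie within a common set $Y$, so $\pi$ is injective. Since $|X|\ge q+2$, a three-element subset of $X$ is the intersection of the $(q+1)$-element subsets that contain it. By injectivity, the image of its three edges is an intersection of edge sets of complete graphs. It is thus the edge set of a complete graph, and so a triangle.

The last step follows the classical argument for Whitney's theorem on line graphs \cite{Whi}. Fix $x\in X$. The edges $\pi(xy)$, $y\ne x$, are distinct and pairwise intersecting, because any two of them lie in a triangle. There are at least $q+2\ge4$ of them, so they have a common vertex, which we call $\phi(x)$. If $\phi(x)=\phi(y)$ for some $x\ne y$, then for any third message $z$ this vertex would lie on all three edges of the triangle $\pi(xy),\pi(xz),\pi(yz)$, which is impossible. Hence $\phi$ is injective and $\pi(xy)=\{\phi(x),\phi(y)\}$.

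Finally, suppose that $g\circ\phi$ maps $X$ onto $Q$. By \eqref{eq:pi}, the $q$ nonempty sets $\{G_g(x):g(\phi(x))=k\}$, $k\in Q$, are disjoint subsets of $Q$. Each of them therefore consists of a single symbol $\rho_g(k)$, and $\rho_g$ is the required permutation.

\end{document}
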